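\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}

\title{Unconditionally Convergent Dynamical Systems\\ for Nonconvex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first-order projection system for an indefinite quadratic program is known to approach the Karush-Kuhn-Tucker (KKT) set for every value of its decomposition parameter. We determine which constant-coefficient systems of arbitrary order share this property. They are exactly those whose memory kernel is the convolution of two laws attached to one L\'evy process: its limiting overshoot and the depth of its infimum. For these systems, every trajectory converges exponentially to a KKT point whenever the objective is bounded below on the feasible set. Every other system has a periodic trajectory on some standard quadratic program. In particular, the inertial system with mass $\mu$ and friction $\eta$ has the property if and only if $\eta^2\ge4\mu$.
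\end{abstract}

\section{Introduction}

Our subject is the \textit{indefinite quadratic program}
\begin{equation}\label{QP}
\min\Big\{f(x)=\frac12x^\top Qx+q^\top x\ \Big|\ x\in C\Big\},
\end{equation}
where $Q$ is a symmetric matrix and $C=\{x\in\R^n\mid Ax\ge b\}$ is nonempty and possibly unbounded. The KKT points of \eqref{QP} are the fixed points of
\[
\mathcal T(x)=P_C\Big(x-\frac1\rho(Qx+q)\Big),
\]
where $P_C$ is the metric projection and $\rho>0$. The projection DC algorithm iterates $\mathcal T$ with $\rho>\lambda_{\max}(Q)$. Some restriction on $\rho$ is needed for this iteration even when $C=\R$.

Pappalardo, Thieu, and Yen \cite{PTY} studied the continuous counterpart
\begin{equation}\label{first}
\eta\dot x+x=\mathcal T(x),\qquad \eta>0.
\end{equation}
Thieu \cite{Thieu} then showed that the restriction disappears in continuous time. If $f$ is bounded below on $C$, the feasible trajectories of \eqref{first} approach the KKT set for \textit{every} $\rho>0$. For convex objectives, this freedom goes back to Bolte \cite{Bolte}.

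The paper \cite{Thieu} ends by asking for systems with an inertial effect. The usual candidate is
\begin{equation}\label{second}
\mu\ddot x+\eta\dot x+x=\mathcal T(x),\qquad \mu,\eta>0.
\end{equation}
Antipin \cite{Antipin} and Attouch and Alvarez \cite{AA} analyzed it for convex objectives, with the step $1/\rho$ restricted by the Lipschitz constant of the gradient. Bo\c t, Csetnek, and L\'aszl\'o \cite{BCL} treated nonconvex objectives under conditions which imply $\rho>\|Q\|$. On the other hand, a related system with averaged gradients has a Lyapunov function for all values of its parameters; see Ruszczy\'nski \cite{Rus}.

In both \eqref{first} and \eqref{second}, the point $x(t)$ is, up to a decaying term, a weighted mean of the past values of $\mathcal T(x)$. The weight is exponential in \eqref{first}. This suggests a question that does not seem to have been raised: \textit{which weights leave $\rho$ free?}

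We answer it for all stable linear filters of finite order. Theorem~\ref{thm:main} states that the admissible weights are the densities of the sums $O+J$, where $O$ is the limiting overshoot of a L\'evy process and $J$ is an independent copy of the depth of its infimum. Thus the freedom in $\rho$ \textit{forces} the flow invariance of $C$, although flow invariance is not sufficient. For \eqref{second}, the threshold is exactly critical damping, $\eta^2=4\mu$. In the admissible cases we obtain exponential convergence to a single KKT point, with no assumption of boundedness, nondegeneracy, or initial feasibility. The case \eqref{first} includes a positive answer to Question~1 of \cite{Thieu} when $f$ is bounded below on $C$.

Two of our ideas come from control theory. Testing a monotone relation against time shifts of the trajectory is the multiplier method of Zames and Falb \cite{ZF}. Duality has been used to rule out such multipliers \cite{HCZ}, and Kharitenko and Scherer \cite{KS} proved in discrete time that the multiplier test is exact when all dimensions are allowed; see also \cite{PT} for an exact criterion for the heavy-ball iteration. Our setting differs in that the gain is an arbitrary indefinite matrix, the equilibria may form an unbounded disconnected set, and a counterexample must be polyhedral. The arbitrary gain turns the usual frequency inequality into an equation, which we solve by the Wiener-Hopf factorization.

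Section~\ref{S2} introduces the systems and the known results that we use. The classification and its consequences are proved in Section~\ref{S3}. Section~\ref{S4} gives two explicit examples, and Section~\ref{S5} lists what remains open.

\section{Preliminaries}\label{S2}

We write $D=d/dt$, $B=I-Q/\rho$, and $\hat u(\omega)=\int e^{-i\omega t}u(t)\,dt$. The distance from a point $x$ to a set $\Omega$ is $d(x,\Omega)$. The letter $K$ denotes positive constants which may change from line to line. The KKT set $C_*$ consists of the points $\bar x\in C$ such that
\begin{equation}\label{VI}
\langle Q\bar x+q,y-\bar x\rangle\ge0\quad\text{for all }y\in C.
\end{equation}
Problem \eqref{QP} is a \textit{standard quadratic program} if $q=0$ and $C=\{x\ge0\mid\sum_jx_j=1\}$.

The first lemma combines the Frank-Wolfe existence theorem with results of Luo and Tseng.

\begin{lemma}[See \cite{LTY,LT} and {\cite[Lemmas 1 and 2]{Thieu}}]\label{lem:LT}
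Let $f$ be bounded below on $C$ and let $\rho>0$.
\begin{itemize}
\item[\rm(a)] The set $C_*$ is nonempty and closed. It has finitely many connected components, which lie at positive distances from each other, and $f$ is constant on each of them.
\item[\rm(b)] There are $\varepsilon,K>0$ such that $d(y,C_*)\le K\|y-\mathcal T(y)\|$ whenever $y\in C$ and $\|y-\mathcal T(y)\|<\varepsilon$.
\end{itemize}
\end{lemma}

\begin{definition}
A \textit{scheme} is a pair $(R,S)$ of real polynomials such that $R(0)=S(0)=1$, $\deg S<N:=\deg R$, and all roots of $R$ have negative real parts. Its dynamical system is
\begin{equation}\label{sys}
R(D)w(t)=\mathcal T(x(t)),\qquad x(t)=S(D)w(t),\qquad t\ge0.
\end{equation}
\end{definition}

The condition on the roots only says that $w(t)\to0$ when $C=\{0\}$. Systems \eqref{first} and \eqref{second} have $S=1$. The choice $S(s)=1+\kappa s$ evaluates $\mathcal T$ at the extrapolated point $w+\kappa\dot w$.

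The \textit{state} $\zeta=(w,\dot w,\dots,w^{(N-1)})$ solves an autonomous equation with a globally Lipschitz right-hand side. So every initial state determines a unique global trajectory. The equilibria are the states $\zeta_{\bar x}=(\bar x,0,\dots,0)$ with $\bar x\in C_*$.

The \textit{transfer function} $h$ and the \textit{kernel} $k$ of the scheme are given by
\[
h(s)=\frac{S(s)}{R(s)}=\int_0^\infty e^{-st}k(t)\,dt .
\]
The kernel is smooth on $[0,\infty)$, decays exponentially together with its derivatives, and has integral one. We extend it by zero to $t<0$. The function $h$ is not even, since otherwise it would have no poles, whereas $h(0)=1$ and $h(\infty)=0$. Hence $\Im h(i\omega)$ has only finitely many real zeros.

\begin{definition}
A scheme is \textit{unconditionally convergent} if $d(x(t),C_*)\to0$ as $t\to\infty$ for every problem \eqref{QP} with $f$ bounded below on $C$, every $\rho>0$, and every initial state.
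\end{definition}

The \textit{exponent} $\psi$ of a real L\'evy process $X$ is defined here by $\E e^{-i\omega X_t}=e^{-t\psi(\omega)}$. By the L\'evy-Khintchine formula, the exponents are exactly the functions
\begin{equation}\label{LK}
\psi(\omega)=ia\omega+\int_\R\Big(1-e^{-i\omega\tau}-\frac{i\omega\tau}{1+\tau^2}\Big)\frac{1+\tau^2}{\tau^2}\,\nu(d\tau),
\end{equation}
where $a\in\R$, $\nu$ is a finite nonnegative measure, and the integrand equals $\omega^2/2$ at $\tau=0$. The variance of $X_1$ is $\int(1+\tau^2)\,\nu(d\tau)$. We call $X$ \textit{nondeterministic} if $\nu\ne0$, and \textit{nonlattice} if $\psi(\omega)\ne0$ for $\omega\ne0$.

The exponents form a convex cone. With $s=i\omega$ and $\beta>0$, this cone contains $\pm s$ (drifts), $-s^2$ (Brownian motion), and $\pm s/(1\pm\beta s)$ (exponential jumps up or down).

A \textit{Bernstein function} has the form $\Phi(s)=c_0+c_1s+\int_0^\infty(1-e^{-s\tau})\,\Pi(d\tau)$, where $c_0,c_1,\Pi\ge0$ and $\int\min\{1,\tau\}\,\Pi(d\tau)<\infty$. It is continuous and $O(1+|s|)$ for $\Re s\ge0$, and it is nondecreasing and concave on $[0,\infty)$. For $\Re s>0$ it is holomorphic and, unless $\Phi\equiv0$, has positive real part.

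\begin{lemma}[See {\cite[Chapters 5--7]{Kyp}} and \cite{BS}]\label{lem:WH}
Let $X$ be a L\'evy process with exponent $\psi\not\equiv0$. The suitably normalized Laplace exponents $\Phi_\pm$ of its ascending and descending ladder heights are Bernstein functions, and
\begin{equation}\label{WH}
\psi(\omega)=\Phi_+(i\omega)\Phi_-(-i\omega).
\end{equation}
Suppose that $X$ is nonlattice and $0<\E X_1<\infty$. Then the overshoot of $X$ at its first passage above the level $r$ converges in law, as $r\to\infty$, to a variable $O$. Moreover, $J=-\inf_{t\ge0}X_t$ is finite, and
\begin{equation}\label{OJ}
\E e^{-sO}=\frac{\Phi_+(s)}{s\,\Phi_+'(0)},\qquad \E e^{-sJ}=\frac{\Phi_-(0)}{\Phi_-(s)}.
\end{equation}
\end{lemma}

For a compound Poisson process, one of the ladder heights is taken in the weak sense, and the lemma is the classical statement for random walks \cite[Chapters XI, XII, and XVIII]{Feller}.

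\section{Main Results}\label{S3}

We begin with a convergence criterion for a fixed problem. In formulas involving the frequency $\omega$, the symbol $h$ stands for $h(i\omega)$.

\begin{theorem}\label{thm:conv}
Let $f$ be bounded below on $C$, let $\rho>0$, and let $(R,S)$ be a scheme. Suppose that there are $\theta>0$ and a L\'evy process with positive mean and finite variance whose exponent satisfies
\begin{equation}\label{crit}
\Re\big[\psi(\omega)(1-\lambda\bar h)\big]\ge\theta\Re\psi(\omega)>0
\end{equation}
for all $\omega\ne0$ and all eigenvalues $\lambda$ of $B$. Then, for every trajectory of \eqref{sys}, there are $x^*\in C_*$ and $c,K>0$ such that $\|x(t)-x^*\|\le Ke^{-ct}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Put $g(\omega)=\omega^2/(1+\omega^2)$ and $M_\lambda[\chi]=\Re[\chi(1-\lambda\bar h)]$, where $\lambda$ ranges over the eigenvalues of $B$. We first replace the L\'evy process by a random walk with bounded steps.

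\smallskip
\noindent{\sc Claim 1.} \textit{There are $\ell,c>0$ and a random variable $\xi\in[-\ell,\ell]$ such that $\E\xi>0$, the law of $\xi$ dominates a positive multiple of Lebesgue measure on $[-\ell,\ell]$, and $\chi(\omega)=1-\E e^{-i\omega\xi}$ satisfies $M_\lambda[\chi]\ge cg$ on $\R$.}
\smallskip

For $\varepsilon>0$, set $\psi_\varepsilon=\psi/(1+\varepsilon\psi)$. Then $\psi_\varepsilon=\int(1-e^{-i\omega\tau})\,\Lambda_\varepsilon(d\tau)$, where $\varepsilon\Lambda_\varepsilon$ is the law of $X$ at an independent exponential time of mean $\varepsilon$. We have
\[
|1+\varepsilon\psi|^2M_\lambda[\psi_\varepsilon]=M_\lambda[\psi]+\varepsilon|\psi|^2(1-\lambda\Re h).
\]
Choose $\omega_0>0$ such that $|\lambda h|\le1/2$ for $|\omega|\ge\omega_0$. In that range, $M_\lambda[\psi_\varepsilon]\ge0$ and $M_\lambda[g]\ge g/2$. For $|\omega|\le\omega_0$ we have $|\psi|\le K|\omega|$ and $\Re\psi\ge\omega^2/K$, because the variance is finite and positive. So we can fix $\varepsilon$ such that $M_\lambda[\psi_\varepsilon]\ge g/K$ there. For a small $\delta>0$, it follows that $M_\lambda[\psi_\varepsilon+\delta g]\ge\delta g/2$ on $\R$.

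The function $\psi_\varepsilon+\delta g$ corresponds to the finite measure $\Lambda=\Lambda_\varepsilon+\frac\delta2e^{-|\tau|}d\tau$, which has a positive first moment and a finite second moment. Since $|\Im h|\le K\sqrt g$, we have
\[
\big|M_\lambda[1-e^{-i\omega\tau}]\big|\le K\tau^2g\qquad(|\tau|\ge1).
\]
Hence the normalized restriction of $\Lambda$ to a sufficiently large interval $[-\ell,\ell]$ is the required law.

\smallskip
\noindent{\sc Claim 2.} \textit{Every bounded Borel function $u:(-\infty,T]\to C$ has a bounded Borel extension $u:\R\to C$ such that $u(t)=\E u(t-\xi)$ for $t>T$. As $t\to\infty$, this extension converges exponentially to a point $u_+\in\cconv u([T-\ell,T])$.}
\smallskip

The random walk which starts at $t>T$ and has steps distributed as $-\xi$ tends to $-\infty$. Define $u(t)$ as the expected value of $u$ at the first point where this walk enters $(-\infty,T]$. Conditioning on the first step gives $u(t)=\E u(t-\xi)$.

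For $r\ge T$, let $H_r=\cconv u([r-\ell,r])$. Stopping the walk when it enters $(-\infty,r]$ shows that $u(t)\in H_r$ for all $t\ge r-\ell$. In particular, the sets $H_r$ decrease. If $t,t'\in[r+\ell,r+2\ell]$, then the laws of $t-\xi$ and $t'-\xi$ have a common part of a fixed mass $c_0>0$. Therefore $\operatorname{diam}H_{r+2\ell}\le(1-c_0)\operatorname{diam}H_r$, which proves the claim.

\smallskip
Now let $u:\R\to\R^n$ be a bounded Borel function which equals a constant $u_-$ near $-\infty$ and tends exponentially to $u_+$ at $+\infty$. Write $u=u_-+(u_+-u_-)\mathbf 1_{[0,\infty)}+u_0$ with $u_0\in L^1\cap L^2$, and set
\[
\hat u=\frac{u_+-u_-}{i\omega}+\hat u_0,\qquad
\mathcal E(u)=\frac1{2\pi}\int g\,\|\hat u\|^2d\omega<\infty,\qquad
\mathcal Lu(t)=u(t)-\E u(t-\xi).
\]

\noindent{\sc Claim 3.} \textit{For every such function,}
\begin{equation}\label{energy}
\int_\R\Big\langle B(k*u)-\frac q\rho-u,\ \mathcal Lu\Big\rangle dt\le\frac{\E\xi}\rho\big(f(u_-)-f(u_+)\big)-c\,\mathcal E(u).
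\end{equation}

Let $G$ be a symmetric matrix and put $[v]=\langle Gv,v\rangle$. We have
\[
2\langle Gv_0,v_1-v_2\rangle=[v_1]-[v_2]+[v_0-v_2]-[v_0-v_1].
\]
The function $u-u(\cdot-\tau)$ belongs to $L^1\cap L^2$ and has the Fourier transform $(1-e^{-i\omega\tau})\hat u$. So Plancherel's formula gives
\[
\int\langle Gu(t-\sigma),u(t)-u(t-\tau)\rangle\,dt
=\frac\tau2\big([u_+]-[u_-]\big)+\frac1{2\pi}\int\Re\big[e^{i\omega\sigma}(1-e^{-i\omega\tau})\big]\,\hat u^*G\hat u\,d\omega .
\]
Take $G=B$ and integrate against $k(\sigma)\,d\sigma$. Subtract the same identity for $G=I$ and $\sigma=0$, and also subtract
\[
\int\langle q/\rho,u(t)-u(t-\tau)\rangle\,dt=\tau\langle q/\rho,u_+-u_-\rangle .
\]
Finally, average over $\tau=\xi$. Fubini's theorem applies because the trigonometric factor is bounded in modulus by $K(1+\sigma^2)g$ for $|\tau|\le\ell$. We find that the left-hand side of \eqref{energy} equals
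\[
\frac{\E\xi}\rho\big(f(u_-)-f(u_+)\big)-\frac1{2\pi}\int\hat u^*\big[(\Re\chi)I-\Re(\chi\bar h)B\big]\hat u\,d\omega .
\]
Diagonalizing $B$ and applying Claim 1, we obtain \eqref{energy}.

\smallskip
Consider a trajectory of \eqref{sys} and put $p(t)=\mathcal T(x(t))$. Fix $\bar x\in C_*$, $t_0\ge0$, and $T\ge t_0+\ell$. The constants below do not depend on these three choices. Let $u=\bar x$ on $(-\infty,t_0)$ and $u=p$ on $[t_0,T]$, and extend $u$ by Claim 2. Let $v$ be the solution of $R(D)v=u$ which equals $\bar x$ before $t_0$. Then $S(D)v=k*u$. Since $R(D)(w-v)=0$ on $(t_0,T)$, we have
\begin{equation}\label{transient}
\|w^{(j)}-v^{(j)}\|_{L^2(t_0,T)}\le K\Delta\quad(0\le j\le N),\qquad\text{where }\Delta=\|\zeta(t_0)-\zeta_{\bar x}\|.
\end{equation}

We estimate the integrand of \eqref{energy} from below, using the inclusion $\E u(t-\xi)\in C$. For $t<t_0$, it equals $\rho^{-1}\langle Q\bar x+q,\E u(t-\xi)-\bar x\rangle$, which is nonnegative by \eqref{VI}. For $t>T$, it vanishes. For $t\in[t_0,T]$, the variational inequality of the projection gives
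\[
\Big\langle Bx(t)-\frac q\rho-p(t),\ p(t)-\E u(t-\xi)\Big\rangle\ge0,
\]
so the integrand is at least $\langle B(k*u-x),\mathcal Lu\rangle$. By \eqref{transient} and the bound $|\chi|^2\le Kg$, the whole integral is at least $-K\Delta\,\mathcal E(u)^{1/2}$. Young's inequality then yields
\[
\mathcal E(u)\le K\big(\max\{f(\bar x)-f(u_+),0\}+\Delta^2\big).
\]
For $1\le j\le N$, the Fourier transform of $v^{(j)}$ is $(i\omega)^j\hat u/R(i\omega)$. Hence $\|v^{(j)}\|_{L^2}^2\le K\mathcal E(u)$. Using \eqref{transient} again, we arrive at
\begin{equation}\label{key}
\int_{t_0}^T\|\dot\zeta\|^2dt\le K\Big(\max\{f(\bar x)-f(u_+),0\}+\|\zeta(t_0)-\zeta_{\bar x}\|^2\Big),
\qquad u_+\in\cconv p([T-\ell,T]).
\end{equation}

As $f$ is bounded below on $C$, \eqref{key} shows that $\dot\zeta\in L^2(0,\infty)$. The vector field is Lipschitz, so $\|\ddot\zeta\|\le K\|\dot\zeta\|$ almost everywhere. Thus $\|\dot\zeta\|^2$ is integrable together with its derivative, and $\dot\zeta(t)\to0$.

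Since $R(0)=S(0)=1$, both $\|p-w\|$ and $\|x-w\|$ are at most $K\|\dot\zeta\|$. Therefore
\[
\|p-\mathcal T(p)\|\le\|B\|\,\|x-p\|\le K\|\dot\zeta\|.
\]
Let $\bar x(t)$ be a point of $C_*$ nearest to $p(t)$. Lemma~\ref{lem:LT}(b) gives, for all large $t$,
\begin{equation}\label{eb}
\|p(t)-\bar x(t)\|+\|\zeta(t)-\zeta_{\bar x(t)}\|\le K\|\dot\zeta(t)\|.
\end{equation}
By Lemma~\ref{lem:LT}(a) and the continuity of $p$, the points $\bar x(t)$ eventually lie in one component of $C_*$. Let $\bar f$ be the value of $f$ on that component.

Apply \eqref{key} with $t_0$ large and $\bar x=\bar x(t_0)$, and let $T\to\infty$. Since $p-w\to0$ and $\dot w\to0$, the diameter of $p([T-\ell,T])$ tends to zero. Thus $u_+-\bar x(T)\to0$, and \eqref{VI} implies
\[
f(u_+)\ge\bar f-\tfrac12\|Q\|\,\|u_+-\bar x(T)\|^2=\bar f-o(1).
\]
Consequently, by \eqref{eb}, the function $V(t)=\int_t^\infty\|\dot\zeta\|^2$ satisfies $V\le-KV'$ for large $t$. So it decays exponentially. As $\int_t^{t+1}\|\dot\zeta\|\le V(t)^{1/2}$, the state converges exponentially. Its limit is an equilibrium $\zeta_{x^*}$, and the theorem follows.
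\end{proof}

For the converse we need a source of periodic trajectories. Put
\[
\mathcal V=\big\{S(D)R(-D)U\ \big|\ U\in C_c^\infty(\R)\text{ is real and even}\big\}.
\]
Every $W\in\mathcal V$ has the form $W=k*G$, where $G=R(D)R(-D)U$ is \textit{even}. Since $h$ is not even, the polynomial $S(s)R(-s)$ contains an odd power. The even derivatives of $U$ at zero are arbitrary, so we can fix $\widetilde W=k*\widetilde G\in\mathcal V$ with $\widetilde W'(0)=1$.

\begin{lemma}\label{lem:cycle}
Suppose that some $W\in\mathcal V$ satisfies $W''(0)<0$ and $W(\tau)<W(0)$ for all $\tau\ne0$. Then, for every $\rho>0$, there is a standard quadratic program for which \eqref{sys} has a periodic trajectory not contained in $C_*$.
\end{lemma}

\begin{proof}
We construct a trajectory for which $\mathcal T(x(t))$ runs through the vertices of the simplex in cyclic order.

Take $L$ such that $W,G,\widetilde W,\widetilde G$ are supported in $(-L/2,L/2)$, and replace these functions by their $L$-periodic extensions. The relations $W=k*G$ and $\widetilde W=k*\widetilde G$ remain valid, and $W$ attains its maximum only on $L\mathbb Z$. Fix $c>0$ and $r\in(0,L/2)$ with $W''\le-2c$ on $[-r,r]$. Let $n$ be large, let $\delta=L/n$, and index the unit vectors $e_j$ of $\R^n$ modulo $n$.

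Let $\Theta$ be the set of continuous functions $\vartheta:[0,\delta]\to[0,1]$ with $\vartheta(0)=0$ and $\vartheta(\delta)=1$. For $\vartheta\in\Theta$, define
\[
p(j\delta+t)=(1-\vartheta(t))e_j+\vartheta(t)e_{j+1}\quad(j\in\mathbb Z,\ 0\le t\le\delta),\qquad x=k*p.
\]
For a smooth $L$-periodic function $\varphi$, put $\mathcal I\varphi(t)=\sum_{j=0}^{n-1}\varphi(j\delta)p_j(t)$. The operator $\mathcal I$ commutes with the shift by $\delta$, and $\|\mathcal I\varphi-\varphi\|_\infty\le\delta\|\varphi'\|_\infty$.

For $\varepsilon\in\R$, let $G_\varepsilon=G+\varepsilon\widetilde G$, and let $H$ be the circulant matrix with entries $H_{jl}=G_\varepsilon((l-j)\delta)$. It is symmetric because $G_\varepsilon$ is even. The coordinates of $z(t)=Hx(t)$ satisfy
\[
z_j(t)=Z(t-j\delta),\qquad z_{j+1}(t)-z_j(t)=\delta\,Y(t-j\delta),
\]
where
\[
Z=k*\mathcal IG_\varepsilon,\qquad Y=k*\mathcal I\Big(\frac{G_\varepsilon(\cdot-\delta)-G_\varepsilon}\delta\Big).
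\]
Convolution with $k$ is bounded from $C^0$ to $C^1$ on periodic functions. Hence, uniformly in $\vartheta$ and $n$,
\[
\|Z-W-\varepsilon\widetilde W\|_{C^0}+\|Y+W'+\varepsilon\widetilde W'\|_{C^1}\le K\delta(1+|\varepsilon|).
\]
In particular, $Y(\delta/2)$ is an affine function of $\varepsilon$ with constant term $O(\delta)$ and slope $-1+O(\delta)$. From now on, $\varepsilon$ is its root. This root is $O(\delta)$ and depends continuously on $\vartheta$. For large $n$ and all $\vartheta\in\Theta$, we then have
\begin{equation}\label{Y}
Y(\delta/2)=0,\qquad c\le Y'\le K\ \text{ on }[-r,r],\qquad\|Z-W\|_\infty\le K\delta .
\end{equation}

Let $t\in[0,\delta]$. As long as $|t-j\delta|\le r$, \eqref{Y} gives $z_{j+1}-z_j\le-c\delta^2/2$ for $j\ge1$, and $z_{j+1}-z_j\ge c\delta^2/2$ for $j\le-1$. So these indices satisfy
\begin{equation}\label{gap}
z_j(t)\le\max\{z_0(t),z_1(t)\}-c\delta^2/2\qquad(j\ne0,1).
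\end{equation}
For the remaining indices modulo $n$, the point $t-j\delta$ is at distance more than $r$ from $L\mathbb Z$. There $W$ is smaller than $W(0)$ by a fixed amount, so \eqref{gap} also holds for them when $n$ is large. Fix such an $n\ge3$ and put $\gamma=2/(c\delta^2)$.

The projection of a vector $y$ onto the simplex $C$ has coordinates $\max\{y_j-\lambda,0\}$ for some $\lambda\ge\max_jy_j-1$. Therefore \eqref{gap} gives
\[
P_C(\gamma z(t))=(1-\vartheta^*(t))e_0+\vartheta^*(t)e_1,\qquad
\vartheta^*(t)=P_{[0,1]}\Big(\frac{1+\gamma\delta Y(t)}2\Big).
\]
By \eqref{Y}, the functions $\vartheta^*$ belong to $\Theta$ and have a common Lipschitz constant. The map $\vartheta\mapsto\vartheta^*$ is continuous in the uniform norm, so Schauder's theorem provides a fixed point.

For this fixed point, $p(t)=P_C(\gamma Hx(t))$ on $[0,\delta]$, and then on $\R$ by cyclic symmetry. Set $Q=\rho(I-\gamma H)$ and $q=0$. The periodic solution of $R(D)w=p$ satisfies $S(D)w=x$, so it solves \eqref{sys}.

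Finally, $x$ is of class $C^1$, whereas \eqref{Y} shows that $p_1$ has a corner at the moment when it leaves zero. Thus $x(t)\ne p(t)=\mathcal T(x(t))$ for some $t$.
\end{proof}

We can now prove the classification.

\begin{theorem}\label{thm:main}
For a scheme with transfer function $h$ and kernel $k$, the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] For every problem \eqref{QP} with $f$ bounded below on $C$ and every $\rho>0$, each trajectory of \eqref{sys} converges exponentially to a KKT point.
\item[\rm(b)] The scheme is unconditionally convergent.
\item[\rm(c)] The exponent of some nondeterministic L\'evy process satisfies
\begin{equation}\label{orth}
\Re\big[\psi(\omega)\,\overline{h(i\omega)}\big]=0\quad\text{for all }\omega\in\R.
\end{equation}
\item[\rm(d)] There is a nonlattice L\'evy process $X$ with $0<\E X_1<\infty$ such that $k$ is the probability density of $O+J$. Here $O$ and $J$ are independent, $O$ has the law of the limiting overshoot of $X$, and $J$ has the law of $-\inf_{t\ge0}X_t$.
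\end{itemize}
If these statements fail, then for every $\rho>0$ some standard quadratic program has a periodic trajectory not contained in its KKT set.
\end{theorem}

\begin{proof}
Clearly, (a) implies (b).

\smallskip
\noindent\textit{Proof that {\rm(b)} implies {\rm(c)}, and of the last assertion.} For $W\in\mathcal V$ with $W'(0)=0$, the function
\[
\Gamma_W(\tau)=\big(W(0)-W(\tau)\big)\frac{1+\tau^2}{\tau^2}
\]
is continuous on the compact space $\R\cup\{\infty\}$, with $\Gamma_W(0)=-W''(0)/2$ and $\Gamma_W(\infty)=W(0)$. If some $\Gamma_W$ is strictly positive, Lemma~\ref{lem:cycle} gives the periodic trajectory, and (b) fails. It therefore suffices to derive (c) when no $\Gamma_W$ is strictly positive.

In that case, the Hahn-Banach and Riesz theorems give a probability measure $\nu$ on $\R\cup\{\infty\}$ which annihilates the linear space of all $\Gamma_W$. Put $\nu_\infty=\nu(\{\infty\})$ and
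\[
\mathcal AW=\nu_\infty W(0)-aW'(0)+\int_\R\Big(W(0)-W(\tau)+\frac{\tau W'(0)}{1+\tau^2}\Big)\frac{1+\tau^2}{\tau^2}\,\nu(d\tau),
\]
where $a$ is chosen so that $\mathcal A\widetilde W=0$. Then $\mathcal A$ vanishes on $\mathcal V$. Define $\psi$ by \eqref{LK}. Fourier inversion shows that
\[
\int\Re\big[(\nu_\infty+\bar\psi)h\big]\,|R(i\omega)|^2\,\hat U(\omega)\,d\omega=0
\]
for every real even $U\in C_c^\infty(\R)$. The factor in front of $\hat U$ is even, continuous, and of polynomial growth, so it vanishes identically. At $\omega=0$ we get $\nu_\infty=0$. Hence $\nu(\R)=1$, and (c) holds.

\smallskip
\noindent\textit{Proof that {\rm(c)} implies {\rm(d)} and {\rm(a)}.} We first show that
\begin{equation}\label{pos}
\Re\psi(\omega)>0\quad\text{for }\omega\ne0 .
\end{equation}
Suppose that $\Re\psi(\omega_0)=0$ for some $\omega_0>0$. Then $\nu$ is carried by the nonzero multiples of $2\pi/\omega_0$, so $\psi(\omega)-ia'\omega$ is $\omega_0$-periodic for some real $a'$. Evaluating \eqref{orth} at a large multiple of $\omega_0$, where $\Im h\ne0$, gives $a'=0$. As $\nu\ne0$, there is $\omega_1$ with $\Re\psi(\omega_1)>0$. The rational function $\omega\mapsto\Re[\psi(\omega_1)\overline{h(i\omega)}]$ vanishes on $\omega_1+\omega_0\mathbb Z$ but is positive at zero. This contradiction proves \eqref{pos}.

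Take the factors in \eqref{WH} and consider
\[
F(s)=\frac{s\,h(s)\,\Phi_-(s)}{\Phi_+(s)}.
\]
This function is holomorphic for $\Re s>0$. By \eqref{pos}, it is continuous up to the imaginary axis, except possibly at zero. By \eqref{orth}, its boundary values $F(i\omega)=i\omega h\bar\psi/|\Phi_+(i\omega)|^2$ are real. It is also real on $(0,\infty)$. By reflection, $F$ extends to an even holomorphic function $\sum_{j\in\mathbb Z}a_js^j$ on $\mathbb C\setminus\{0\}$.

Since $1/\Phi_+$ has positive real part, the Schwarz lemma gives $|1/\Phi_+(s)|\le K|1+s|^2/\Re s$ for $\Re s>0$. The product $h\Phi_-$ is bounded there. On the circle $|s|=r$ we have $|1+s^2/r^2|=2|\Re s|/r$, and therefore
\[
\big|(1+s^2/r^2)F(s)\big|\le K(1+r)^2 .
\]
Cauchy's inequalities give $|a_j+r^{-2}a_{j-2}|\le K(1+r)^2r^{-j}$ for all $r>0$. Letting $r\to0$ eliminates the negative powers, and letting $r\to\infty$ eliminates the powers above two. Thus $F(s)=a_0+a_2s^2$. As $\Phi_+$ is nondecreasing, $F(s)=O(s)$ for real $s\to+\infty$, so $a_2=0$. We have proved that
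\begin{equation}\label{quot}
h(s)=a_0\,\frac{\Phi_+(s)}s\cdot\frac1{\Phi_-(s)}.
\end{equation}

Both fractions in \eqref{quot} are positive and nonincreasing on $(0,\infty)$, and $h(0)=1$. So both have finite limits at zero. This means that $\Phi_+(0)=0$, $0<\Phi_+'(0)<\infty$, and $\Phi_-(0)>0$. By \eqref{WH},
\[
\frac{\psi(\omega)}{i\omega}\to\Phi_+'(0)\Phi_-(0)>0\quad\text{as }\omega\to0.
\]
Near zero, \eqref{orth} now gives $\Re\psi=-\Im\psi\,\Im h/\Re h=O(\omega^2)$. By Fatou's lemma in \eqref{LK}, $X_1$ has finite variance, and its mean is the positive limit above. Statement (d) follows from \eqref{OJ} and \eqref{quot}.

Moreover, by \eqref{orth} and \eqref{pos}, condition \eqref{crit} holds with $\theta=1$ for \textit{every} real $\lambda$. So Theorem~\ref{thm:conv} yields (a).

\smallskip
\noindent\textit{Proof that {\rm(d)} implies {\rm(c)}.} The process is nondeterministic, since otherwise $O+J=0$ would have no density. By \eqref{OJ}, formula \eqref{quot} holds with some $a_0>0$. Together with \eqref{WH}, it gives $\psi\bar h=ia_0|\Phi_+(i\omega)|^2/\omega$ for $\omega\ne0$, which is purely imaginary.
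\end{proof}

The theorem yields necessary conditions and sufficient conditions that make no reference to probability.

\begin{corollary}\label{cor:kernels}
\leavevmode
\begin{itemize}
\item[\rm(a)] If a scheme is unconditionally convergent, then $k\ge0$ and $\deg R-\deg S\le2$. Every trajectory with initial state $(x^0,0,\dots,0)$, $x^0\in C$, then remains in $C$.
\item[\rm(b)] A scheme is unconditionally convergent if $k$ is nonincreasing on $[0,\infty)$, or if $k$ is the convolution of two finite mixtures of exponential densities.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The kernel is a probability density by Theorem~\ref{thm:main}(d). By \eqref{quot}, $h(s)\ge1/(Ks^2)$ for $s\ge1$, which bounds the difference of the degrees. For the given initial state,
\[
x(t)=\Big(\int_t^\infty k(\tau)\,d\tau\Big)x^0+\int_0^tk(\tau)\,\mathcal T(x(t-\tau))\,d\tau\in C.
\]

(b) Write $s=i\omega$. If $k$ is nonincreasing, then $sh(s)=\int_0^\infty(1-e^{-s\tau})(-k'(\tau))\,d\tau$ is the exponent of a nondeterministic process, and it satisfies \eqref{orth}.

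In the second case, $h=h_1h_2$, where each factor is a positive combination of fractions $1/(s+\alpha)$ with $\alpha>0$. The function $\psi=sh_1(s)/h_2(-s)$ satisfies \eqref{orth}. That it is an exponent is a special case of a result of Rogers \cite{Rogers}, which we verify directly. The zeros of $h_2$ interlace its poles, and $h_2'<0$ at each zero. Expanding $1/(sh_2(s))$ in partial fractions shows that $1/h_2(s)$ is a positive combination of $1$, $s$, and fractions $s/(s+\beta)$ with $\beta>0$. Hence $\psi$ is a positive combination of the functions
\[
\frac s{s+\alpha},\qquad\frac{-s^2}{s+\alpha}=-s+\frac{\alpha s}{s+\alpha},\qquad
\frac s{s+\alpha}\cdot\frac{-s}{\beta-s}=\frac1{\alpha+\beta}\Big(\frac{\alpha s}{s+\alpha}+\frac{-\beta s}{\beta-s}\Big).
\]
Each of them is the exponent of a nondeterministic process.
\end{proof}

For schemes of order two, the classification is explicit.

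\begin{corollary}\label{cor:second}
Let $\mu,\eta>0$ and $\kappa\in\R$. The system
\[
\mu\ddot w+\eta\dot w+w=\mathcal T(w+\kappa\dot w)
\]
is unconditionally convergent if and only if
\[
\eta^2\ge4\mu\quad\text{and}\quad0\le\kappa\le\tfrac12\big(\eta+\sqrt{\eta^2-4\mu}\big).
\]
In particular, \eqref{second} is unconditionally convergent if and only if $\eta^2\ge4\mu$.
\end{corollary}

\begin{proof}
If $\eta^2<4\mu$, then $k$ is a nonzero damped sinusoid, which Corollary~\ref{cor:kernels}(a) excludes. Otherwise $R(s)=(1+\alpha s)(1+\beta s)$ with $0<\alpha\le\beta=\frac12(\eta+\sqrt{\eta^2-4\mu})$. If $k\ge0$, then $\kappa/\mu=k(0)\ge0$, and $h(s)>0$ for all real $s>-1/\beta$. The latter forces $\kappa\le\beta$.

Conversely, let $0\le\kappa\le\beta$. With $s=i\omega$ and a suitable real $a$, we have
\[
\psi:=\frac{s(1+\kappa s)(1-\alpha s)}{1+\beta s}
=as-\frac{\alpha\kappa}\beta s^2+\Big(1-\frac\kappa\beta\Big)\Big(1+\frac\alpha\beta\Big)\frac s{1+\beta s}.
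\]
This is the exponent of a nondeterministic process, and $\psi\bar h=i\omega(1+\alpha^2\omega^2)|h|^2$. So Theorem~\ref{thm:main}(c) holds.
\end{proof}

Below critical damping, Theorem~\ref{thm:conv} still gives a condition that does not involve $\lambda_{\max}(Q)$.

\begin{corollary}\label{cor:convex}
Let $f$ be bounded below on $C$ and let $\eta^2>\mu\big(1-\lambda_{\min}(Q)/\rho\big)$. Then every trajectory of \eqref{second} converges exponentially to a KKT point. For convex programs, this holds for every $\rho>0$ as soon as $\eta^2>\mu$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:second}, we may assume that $r:=\eta^2/\mu<4$. Put $\beta=2\mu/\eta$ and, with $s=i\omega$,
\[
\psi=-s+\frac{2s}{1+\beta s}=\frac{2\beta\omega^2+i\omega(1-\beta^2\omega^2)}{1+\beta^2\omega^2}.
\]
The corresponding process has mean one and finite variance. Direct computation gives
\[
\Re[\psi R(i\omega)]=\Big(1-\frac r4\Big)\Re\psi,\qquad
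|R(i\omega)|^2=\Big(\mu\omega^2-1+\frac r2\Big)^2+r\Big(1-\frac r4\Big).
\]
Since $\bar h=R/|R|^2$, we get $0\le\Re(\psi\bar h)\le r^{-1}\Re\psi$. All eigenvalues of $B$ are smaller than $r$, so \eqref{crit} holds.
\end{proof}

\begin{remark}
System \eqref{first} corresponds to a Brownian motion with positive drift, which has no overshoot and an exponentially distributed depth. System \eqref{second} corresponds to a process which drifts down and makes exponential jumps up. Then $O$ and $J$ are exponential, with means $\beta$ and $\alpha$. Since $\eta=\alpha+\beta$ and $\mu=\alpha\beta$, the threshold $\eta^2\ge4\mu$ is the arithmetic-geometric mean inequality.
\end{remark}

\begin{remark}
For \eqref{second} with $\eta^2\ge4\mu$, the descent property of \cite{Thieu} has an explicit substitute, similar to the Lyapunov function in \cite{Rus}. Put $y=x+\alpha\dot x$ and $z=Bx-q/\rho$. Then $\beta\dot y=P_C(z)-y$ and $\alpha\dot z=y-z-\nabla f(y)/\rho$. If $y(0)\in C$, then $y(t)\in C$ for all $t$, and differentiation gives
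\[
\frac d{dt}\Big[\frac\beta\rho f(y)+\frac\alpha2\big(\|y-z\|^2-d(z,C)^2\big)\Big]=\eta\langle y-z,\dot y\rangle\le-\eta\beta\|\dot y\|^2 .
\]
\end{remark}

\section{Examples}\label{S4}

\subsection{First example}

Lemma~\ref{lem:cycle} uses many variables and a special initial state. For the underdamped system \eqref{second}, two variables and a feasible start from rest suffice.

\begin{example}\label{ex:plane}
Let $\eta^2<4\mu$, $\rho>0$, $C=\R^2_+$, and
\[
f(x)=\frac\rho2(x_1^2+x_2^2)+\rho\gamma x_1x_2,\qquad
\gamma=\frac{4\mu-\eta^2}{\pi\mu}\cosh\theta,\qquad\theta>\theta_0:=\frac{3\pi\eta}{2\sqrt{4\mu-\eta^2}}.
\]
Every KKT point satisfies $\langle Qx,x\rangle=0$. So the origin, which is the global solution, is the only KKT point. We show that the trajectory of \eqref{second} with $x(0)=(0,1)$ and $\dot x(0)=0$ is unbounded.

Here $\mathcal T(x)=\gamma(x_2^-,x_1^-)$, where $v^-=\max\{-v,0\}$. At first $x_1\equiv0$, while $x_2$ oscillates freely and reaches zero with negative velocity at some time $t_0$. Put
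\[
\tau=\frac{\sqrt{4\mu-\eta^2}}{2\mu}(t-t_0),\qquad x(t)=e^{-\eta(t-t_0)/(2\mu)}y(\tau),\qquad\Gamma=2\cosh\theta .
\]
By positive homogeneity, the system becomes
\begin{equation}\label{undamped}
y_1''+y_1=\frac{2\Gamma}\pi y_2^-,\qquad y_2''+y_2=\frac{2\Gamma}\pi y_1^- .
\end{equation}

Suppose that $(y_1,y_1',y_2,y_2')=(u,0,0,-v)$ at $\tau=0$, where $0\le u\le v$. On $[0,3\pi/2]$, the solution is
\[
y_2=-v\sin\tau,\qquad
y_1=\begin{cases}u\cos\tau+\dfrac{\Gamma v}\pi(\sin\tau-\tau\cos\tau),&0\le\tau\le\pi,\\[1ex]
-(\Gamma v-u)\cos\tau,&\pi\le\tau\le3\pi/2.\end{cases}
\]
Indeed, these functions satisfy \eqref{undamped} provided that $y_1\ge0$. On $[0,\pi/2]$, both terms of $y_1$ are nonnegative. On $[\pi/2,\pi]$, we have $y_1\ge(\Gamma v\tau/\pi-u)|\cos\tau|\ge0$ because $\Gamma\ge2$. On the last interval the inequality is clear.

At $\tau=3\pi/2$ we get $(y_2,y_2',y_1,y_1')=(v,0,0,-(\Gamma v-u))$. This is the initial situation with the coordinates exchanged and with $(u,v)$ replaced by $(v,\Gamma v-u)$. Our trajectory starts with $u=0$ and $v=v_0>0$. Solving the recurrence, we find at the times $t_j$ corresponding to $\tau=3\pi j/2$ that
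\[
\|x(t_j)\|=v_0\,e^{-j\theta_0}\,\frac{\sinh j\theta}{\sinh\theta}\longrightarrow\infty .
\]
\end{example}

\subsection{Second example}

The proof of Corollary~\ref{cor:second} shows that, in order two, unconditional convergence is equivalent to $k\ge0$. This fails in order three, even for schemes that behave well without constraints.

\begin{example}
Consider
\[
h(s)=\frac{64}{65}\cdot\frac1{(1+s)^2}+\frac1{65}\cdot\frac1{1+s/100}.
\]
Its kernel is positive, being a convex combination of the kernels of two unconditionally convergent schemes. Also, $\Im h(i\omega)<0$ for $\omega>0$. So no root of $R-\lambda S$ meets the imaginary axis for $\lambda<1$, and the scheme converges for every $\rho>0$ when $C=\R^n$ and $Q$ is positive definite.

Nevertheless, it is not unconditionally convergent. We compare two harmonics, in the spirit of \cite{HCZ}. By \eqref{LK}, every exponent satisfies
\[
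|\psi(2\omega)-2\psi(\omega)|=\Big|\int e^{-i\omega\tau}\,|1-e^{-i\omega\tau}|^2\,\frac{1+\tau^2}{\tau^2}\,\nu(d\tau)\Big|\le2\Re\psi(\omega).
\]
Hence
\begin{equation}\label{harm}
\Im\psi(10)\le2\big(\Im\psi(5)+\Re\psi(5)\big).
\end{equation}
On the other hand,
\begin{align*}
65\,h(5i)&=\frac{64(-24-10i)}{676}+\frac{400-20i}{401}\approx-1.275-0.997i,\\
65\,h(10i)&=\frac{64(-99-20i)}{10201}+\frac{100-10i}{101}\approx0.369-0.224i.
\end{align*}
If Theorem~\ref{thm:main}(c) held, then \eqref{orth} and \eqref{pos} would give $\Im\psi(5)<-\Re\psi(5)$ and $\Im\psi(10)>0$, contradicting \eqref{harm}. So this scheme has a nonconstant periodic trajectory on some standard quadratic program. In particular, the set of admissible kernels is not convex.
\end{example}

\section{Concluding Remarks}\label{S5}

We have identified the finite-order schemes for which the decomposition parameter can be chosen without any spectral information on $Q$. Each scheme either converges exponentially on all quadratic programs that are bounded below, or has a periodic trajectory on some program over a simplex. For the inertial projection system, critical damping separates the two cases.

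Several questions remain open. We do not claim that the condition $\eta^2>\mu$ in Corollary~\ref{cor:convex} is sharp, and we do not know the exact threshold for convex programs. The number of variables in Lemma~\ref{lem:cycle} depends on the scheme, and Example~\ref{ex:plane} raises the question of whether a fixed number always suffices. Finally, Theorem~\ref{thm:main}(d) makes sense for kernels with nonrational transforms, and it would be interesting to extend the classification to the corresponding Volterra equations.

\end{document}
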